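# Exact Minimax Risk for Pointwise Curve Estimation with a Degenerate Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a univariate regression function at a point, under Gaussian noise, over the local smoothness classes of Gaïffas (2005). He found the order of the minimax $L^p$ risk for regularly varying and Γ-varying design densities. We determine the risk up to a factor $1+\varepsilon$, by constructing a subproblem with $K$ hypotheses and an estimator based on $K$ linear statistics. The number $K$ does not depend on the design, the sample size or the noise level. The result is non-asymptotic for every fixed design with enough points to fit a local polynomial. It holds asymptotically for every random design whose support accumulates at the point, with a fixed smoothness window and a subexponential bound on the function.

On the shrinking windows used by Gaïffas, we obtain an equivalent of the risk for every smoothness $s>0$. This covers regularly varying designs of index $\beta\ge-1$, and Γ-varying designs whenever the rate tends to zero. The constant has a closed form for $\beta=-1$, and for Γ-varying designs with $s\le2$, $p\ge1$. Otherwise it is the value of a Gaussian limit problem.

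*Key words:* degenerate design, exact constant, least favourable prior, minimax, nonparametric regression.

*Mathematics Subject Classification:* 62G05, 62G08, 62C20.

## 1. Introduction

**1.1. The model.** We observe
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $\xi_i$ are independent $N(0,\sigma^2)$ variables, independent of the design. The real numbers $X_i$ are either fixed or drawn independently from a law $\mu$, which need not have a density. The target is $f(x_0)$, and we take $x_0=0$.

**1.2. Motivations.** Hall *et al.* (1997) studied design densities that vanish like a power at $0$. Gaïffas (2005) treated a smoothness modulus $\omega$ of index $s$ and a symmetric density that is regularly varying of index $\beta$. He proved that the minimax risk is of order $\omega(h_n)$, where
$$n\,\mu([-h_n,h_n])\,\omega(h_n)^2\sim\sigma^2. \tag{1.2}$$
His result covers $\beta>-1$. For $\beta=-1$ and for Γ-varying densities it requires $s\le1$, and he left the case $\beta=-1$, $s>1$ open. Adaptive rates are in Gaïffas (2007). Bertin and Klutchnikoff (2026) obtain related rates for density estimation on singular domains.

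Less is known about the risk itself. For a fixed design and quadratic loss, linear estimators and one-dimensional subproblems give the minimax mean squared error within a factor $1.25$; see Sacks and Ylvisaker (1978), Ibragimov and Hasminskii (1984), Donoho and Liu (1991) and Donoho (1994). Fan (1993) applied this theory to regular random designs, and Armstrong and Kolesár (2018) to inference with arbitrary fixed designs. It does not give the exact value, since linear estimators can be improved (Sacks and Strawderman (1982)). Young (2026) has nearly sharp constants for smooth designs, which become exact as the dimension tends to infinity.

For the classes of Gaïffas, we replace the factor $1.25$ by $1+\varepsilon$, for every loss exponent, using a finite problem whose size does not depend on the design. We then turn the orders in both of his theorems into equivalents, and remove the restriction $s\le1$.

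**1.3. Organization of the paper.** Section 2 states the three theorems. Section 3 constructs the hypotheses and the estimator, and Section 4 bounds their risks. Section 5 discusses the method and its limits. The proofs are in Section 6, and the Appendix lists the facts on regular and Γ-variation that we use.

## 2. Main Results

Fix $p>0$. The risk of an estimator $T$ is $(\mathbb E_f|T-f(0)|^p)^{1/p}$. We write $\mathcal R_n(\Sigma,\mu)$ for the minimax risk over a class $\Sigma$ with random design. Estimators may be randomized, which does not change $\mathcal R_n$ (Section 5.3). Throughout, $\zeta$ is a standard Gaussian variable.

**2.1. The function class.** Let $\omega:(0,1]\to(0,\infty)$ be continuous and regularly varying at $0$ with index $s>0$. Put $\omega(0)=0$ and $\omega(x)=\omega(|x|)$. Let $k$ be the largest integer strictly below $s$, let $D=k+1$, and let $\mathcal P$ be the space of polynomials of degree at most $k$. Write $I_h=[-h,h]$.

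**Definition 1.** For $0<\delta\le1$, $\mathcal F_\delta=\mathcal F_\delta(\omega)$ is the set of Borel functions $f$ such that
$$\inf_{P\in\mathcal P}\ \sup_{I_h}|f-P|\le\omega(h)\qquad\text{for all }0<h\le\delta .$$
We set $\Sigma_{\delta,\alpha}=\{f\in\mathcal F_\delta:\|f\|_\infty\le\alpha\}$.

These are the classes of Gaïffas (2005). Functions defined only on $I_\delta$ are extended by zero. In asymptotic statements $\sigma$ is fixed and $\inf_n\alpha_n>0$.

**2.2. Arbitrary design.** Let $\lambda$ be a finite measure on $I_\delta$ with at least $D$ support points. Denote the scalar product and norm of $L^2(\lambda)$ by $\langle\cdot,\cdot\rangle_\lambda$ and $\|\cdot\|_\lambda$. The set
$$\mathcal E(\lambda)=\{P\in\mathcal P:\ \|(|P|-\omega)_+\|_\lambda\le1\}$$
is a symmetric convex body. Put
$$a(\lambda)=\max_{P\in\mathcal E(\lambda)}|P(0)|,\qquad b(\lambda)=\max_{P\in\mathcal E(\lambda)}\max_{I_\delta}|P|.$$

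For a prior $\pi$ on a finite set $\mathcal N$ of functions, define
$$B(\pi,\lambda)=\mathbb E\min_{t\in\mathbb R}\sum_{g\in\mathcal N}\pi_g\,|t-g(0)|^p\,e^{W(g)-\|g\|_\lambda^2/2},$$
where $W$ is centered Gaussian with covariance $\langle\cdot,\cdot\rangle_\lambda$. This is a concave function of $\pi$. Given $\varepsilon$ and $\lambda$, Section 3 constructs a finite set $\mathcal N\subset\mathcal F_\delta$. For this set, put
$$V_\varepsilon(\lambda)=\max_\pi B(\pi,\lambda)^{1/p}. \tag{2.1}$$
We use the following measures, both restricted to the smoothness window:
$$\Lambda_n=\sigma^{-2}\sum_{i=1}^n\mathbf 1\{X_i\in\cdot\},\qquad \lambda_n=n\sigma^{-2}\mu .$$

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,\omega,p)$ such that $\#\mathcal N\le K$ for all $\delta$ and $\lambda$, and the following holds.*

(i) *For every $n,\sigma,\delta$ and every fixed design with at least $k+1$ distinct points in $I_\delta$,*
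$$V_\varepsilon(\Lambda_n)\le\inf_T\sup_{f\in\mathcal F_\delta}\big(\mathbb E_f|T-f(0)|^p\big)^{1/p}\le(1+\varepsilon)V_\varepsilon(\Lambda_n).$$
*The upper bound is achieved by an estimator that uses at most $K$ linear combinations of the $Y_i$.*

(ii) *Let the design be random, and assume one of the following:*

- (a) *$\delta_n=\delta$ is fixed, $0$ is an accumulation point of the support of $\mu$, and $\log\alpha_n=o(n)$;*
- (b) *$\delta_n\in(0,1]$, $\lambda_n$ has at least $k+1$ support points, $b(\lambda_n)\to0$, and $\log(\alpha_n/a(\lambda_n))=o(b(\lambda_n)^{-2})$.*

*Then*
$$(1-o(1))V_\varepsilon(\lambda_n)\le\mathcal R_n(\Sigma_{\delta_n,\alpha_n},\mu)\le(1+\varepsilon+o(1))V_\varepsilon(\lambda_n).$$
*Moreover, an estimator that does not depend on $\mu$ has maximal risk $(1+o(1))\mathcal R_n(\Sigma_{\delta_n,\alpha_n},\mu)$.*

**2.3. Regularly varying design.** From now on, $h_n\to0$ satisfies (1.2).

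**Assumption M.** Near $0$, the law $\mu$ has a density $\nu(|x|)$, with $\nu$ continuous on $(0,\infty)$.

For $\beta>-1$, let $C_{s,\beta,p}$ be the minimax risk for estimating $g(0)$, $g\in\mathcal F_1(h\mapsto h^s)$, from
$$dZ(y)=g(y)\sqrt{m(y)}\,dy+dW(y),\qquad m(y)=\tfrac{\beta+1}2|y|^\beta,\quad |y|\le1, \tag{2.2}$$
where $dW$ is standard white noise. By Proposition 1 below, the finite problem (2.1) gives this constant to any relative accuracy.

**Theorem 2.** *Let $s>0$ and $\log\alpha_n=o(\omega(h_n)^{-2})$.*

(i) *Under Assumption M with $\nu$ regularly varying of index $\beta>-1$,*
$$\mathcal R_n(\Sigma_{h_n,\alpha_n},\mu)\sim C_{s,\beta,p}\,\omega(h_n),\qquad 0<C_{s,\beta,p}<\infty .$$
*For $p=2$, let $\mathcal R_n^{\rm lin}$ be the minimax risk among estimators $\sum_iw_i(X_1,\dots,X_n)Y_i$. Then $\liminf\mathcal R_n^{\rm lin}/\mathcal R_n>1$.*

(ii) *Suppose that $h\mapsto\mu(I_h)$ is slowly varying, as it is under Assumption M with $\beta=-1$. Then, for any $\delta_n\in[h_n,1]$,*
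$$\mathcal R_n(\Sigma_{\delta_n,\alpha_n},\mu)\sim(\mathbb E|\zeta|^p)^{1/p}\,\omega(h_n).$$

The condition on $\alpha_n$ allows any polynomial growth.

**Example.** Let $\nu(h)=h^{-1}(\log(1/h))^{-\gamma}$ with $\gamma>1$, and let $p=2$. For every $s>0$,
$$\mathcal R_n\sim\sigma\sqrt{\frac{\gamma-1}{2n}}\,\Big(\frac{\log n}{2s}\Big)^{(\gamma-1)/2}.$$
The smoothness is absent from the rate but present in the constant.

**2.4. Γ-varying design.** Let $q$ be the integer part of $k/2$. Consider
$$dZ(y)=(Q(y)+u(y))e^{-y/2}dy+dW(y),\qquad y\ge0, \tag{2.3}$$
where $Q$ is a polynomial of degree at most $q$ and $|u|\le1$. If $q\ge1$, the target $\theta$ is the coefficient of $y^q$ in $Q$. If $q=0$, it is any number with $|\theta-Q|\le1$. Let $\Gamma_{q,p}$ be the minimax risk for $\theta$.

**Theorem 3.** *Let Assumption M hold with $\nu$ Γ-varying with auxiliary function $\rho$. Let $s>0$ and*
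$$r_n=\omega(h_n)\Big(\frac{h_n}{2\rho(h_n)}\Big)^{q}.$$
*Assume that $r_n\to0$, which is automatic for $s\le2$, and that $\log\alpha_n=o(r_n^{-2})$. Then*
$$\mathcal R_n(\Sigma_{h_n,\alpha_n},\mu)\sim\Gamma_{q,p}\,r_n,\qquad0<\Gamma_{q,p}<\infty .$$
*For $p\ge1$ we have $\Gamma_{0,p}=(\mathbb E|2+\zeta|^p)^{1/p}$.*

Since $\rho(h)=o(h)$, the rate $\omega(h_n)$ extends on this class to $s\le2$ and no further.

**Example.** Let $\nu(h)=\exp(-h^{-\gamma})$ and $\omega(h)=Lh^s$, with $\gamma>0$ and $q\gamma<s$. Then
$$\mathcal R_n\sim\Gamma_{q,p}\,L\,(\gamma/2)^q(\log n)^{q-s/\gamma}.$$
For $s\le2$ and $p=2$, this is $\sqrt5\,L(\log n)^{-s/\gamma}$.

## 3. The Hypotheses and the Estimator

Unless stated otherwise, $c,C,C_0,C_1,\dots$ are positive constants depending only on $\omega$ and $p$. Put $s_1=(k+s)/2$.

**3.1. Introduction.** An *observation with drift $f$* is the process
$$Z(g)=\langle f,g\rangle_\lambda+W(g),\qquad g\in L^2(\lambda).$$
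Let $G(\mathcal A,\lambda)$ be the minimax risk for $f(0)$, $f\in\mathcal A$, based on $Z$. Given the design, the sufficient statistic $Z(g)=\sigma^{-2}\sum_ig(X_i)Y_i$ for the data in $I_\delta$ has this form, with $\lambda=\Lambda_n$.

We use three standard facts.

- The total variation distance between observations with drifts $f$ and $g$ is at most $\|f-g\|_\lambda$.
- For $t\ge1$, $G(t\mathcal A,\lambda)\le tG(\mathcal A,\lambda)$. To see this, divide $Z$ by $t$ and add noise.
- $B(\pi,\lambda)$ is the Bayes risk for the loss $|\cdot|^p$. By the minimax theorem for finite parameter sets, $V_\varepsilon(\lambda)=G(\mathcal N,\lambda)$.

For a basis $\phi=(\phi_0,\dots,\phi_k)$ of $\mathcal P$, write $|\phi(x)|=\sum_j|\phi_j(x)|$ and $\mathcal Q_\phi=\{\theta\cdot\phi:|\theta|_\infty\le1\}$.

**Definition 2.** A measure $\lambda$ is *compatible* with $\phi$ if $\mathcal E(\lambda)\subset8\mathcal Q_\phi$ and $\|(|\phi_j|-\omega)_+\|_\lambda\le2$ for all $j$.

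An *Auerbach basis* for $\lambda$ consists of $D$ elements of $\mathcal E(\lambda)$ with maximal determinant. Cramer's rule gives $\mathcal E(\lambda)\subset\mathcal Q_\phi$. Hence $\lambda$ is compatible with it, and $a(\lambda)\le|\phi(0)|\le Da(\lambda)$. Formula (2.1) refers to such a basis.

**3.2. The hypotheses.** This construction depends on $\lambda$ only through $\phi$. Let $\tau=c\varepsilon$ with $c$ small, and set
$$R=\tau^{-p-2},\qquad\eta=\min\Big\{\frac1{2D},\ (\tau R^{-p})^{1/\min(p,1)}\Big\}.$$
Let $h_*$ be the smallest $h\in(0,\delta]$ with $\max_{I_h}|\phi|\le\omega(h)$, or $h_*=\delta$ if there is none. With $C_1$ from Lemma 3, define
$$h^*=C_1(R/\tau)^{1/(s_1-k)}h_*,\qquad U=\{x\in I_\delta:\omega(x)\le\eta|\phi(x)|\},\qquad A=(I_\delta\cap I_{h^*})\setminus U .$$
On $U$ the polynomial part of $f$ will dominate the remainder, and outside $I_{h^*}$ the remainder can hide it. Introduce the cutoff
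$$\chi(x)=\Big(1-\tau\inf_{x'\in A}\big|\log|x/x'|\big|\Big)_+,\qquad\chi(0)=0,$$
with $\chi=0$ if $A$ is empty.

Let $\gamma=\gamma(\tau)$ be given by Lemma 1(c). Partition $I_\delta\cap\{\chi>0\}$ into Borel *cells* $J$, each contained in $U$ or in $U^c$, such that for $x,x'\in J$
$$|x-x'|\le\gamma|x|,\qquad\text{and}\qquad R|\phi(x)-\phi(x')|\le\tau\omega(x)\ \text{ if }J\subset U^c. \tag{3.1}$$
By Lemma 3, $N=N(\tau,\omega,p)\ge1$ cells suffice. Choose $x_J\in J$, and write $\omega_J=\omega(x_J)$ and $\chi_J=\chi(x_J)$. Put
$$H=\frac N{\tau\eta},\qquad\kappa=\frac\eta{NH},\qquad f_{\theta,v}=(\theta\cdot\phi)\mathbf 1_U+\sum_Jv_J\omega_J\mathbf 1_J .$$
For a sufficiently large constant $C_2$, define
$$\mathcal N'=\big\{f_{\theta,v}\in(1+C_2\tau)\mathcal F_\delta:\ \theta_j,v_J\in\kappa\mathbb Z,\ |\theta|_\infty\le2R,\ |v|_\infty\le C_2R/\eta\big\},$$
and $\mathcal N=(1+C_2\tau)^{-1}\mathcal N'$.

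**3.3. The estimator.** Let $\lambda$ be compatible with $\phi$.

*Step 1: centering.* Let $u_j$ be the element of least norm in $L^2(\lambda)$ satisfying
$$\langle u_j,\phi_l\rangle_\lambda=\mathbf 1_{j=l}\quad(0\le l\le k),\qquad\int|u_j|\,\omega\,d\lambda\le8. \tag{3.2}$$
Draw an independent copy $W'$ of $W$, and set
$$\widehat P=\sum_j(Z+\tau^{-1}W')(u_j)\,\phi_j,\qquad Z^\circ=\frac{Z-\tau W'-\langle\widehat P,\cdot\rangle_\lambda}{\sqrt{1+\tau^2}} .$$
The processes $Z+\tau^{-1}W'$ and $Z-\tau W'$ are independent. Given $\widehat P$, therefore, $Z^\circ$ is an observation with drift $(f-\widehat P)/\sqrt{1+\tau^2}$.

*Step 2: conversion.* We build a process $\widetilde Z$ region by region.

- On $U$, keep the orthogonal projection of $Z^\circ$ on the span of the $\phi_j\mathbf 1_U$. Complete it with independent noise.
- A cell $J\subset U^c$ is *light* if $\lambda(J)\omega_J^2\le H^2$. There, keep $\chi_J$ times the projection of $Z^\circ$ on $\mathbf 1_J$. Add independent noise to restore the covariance.
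- The other cells $J\subset U^c$ are *heavy*. There, compute $\widehat v_J=\chi_JZ^\circ(\mathbf 1_J)/(\lambda(J)\omega_J)$. Add an independent variable $d_J$, uniform on $[-\tau,\tau]$, and round to $\kappa\mathbb Z$. Generate a new observation on $J$ whose drift is $\omega_J$ times the result.
- Elsewhere, generate pure noise.

*Step 3: decision.* Take a rule $T$ for the finite problem $\mathcal N'$, with $|T|\le2R|\phi(0)|$, whose maximal expected loss is at most $G(\mathcal N',\lambda)^p+\tau|\phi(0)|^p$. Set
$$\widehat f_\varepsilon=\widehat P(0)+\sqrt{1+\tau^2}\;T(\widetilde Z).$$
The data enter only through $Z(u_j)$, $Z(\phi_j\mathbf 1_U)$ and $Z(\mathbf 1_J)$. These are at most $2D+N$ linear statistics.

## 4. Risk Bounds

**4.1. Conditional on the design.**

**Proposition 1.** *There is $K=K(\varepsilon,\omega,p)\ge2D+N$ such that, for all $\delta$ and $\phi$, we have $\#\mathcal N\le K$ and*
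$$|g(0)|\le K|\phi(0)|,\qquad\|g\|_\infty\le K\max_{I_\delta}|\phi|\qquad(g\in\mathcal N). \tag{4.1}$$
*For every $\lambda$ compatible with $\phi$,*
$$G(\mathcal N,\lambda)\le G(\mathcal F_\delta,\lambda)\le\sup_{f\in\mathcal F_\delta}\big(\mathbb E_f|\widehat f_\varepsilon-f(0)|^p\big)^{1/p}\le(1+\varepsilon)G(\mathcal N,\lambda). \tag{4.2}$$

**4.2. When the design is random.** Fix any sequence $\varepsilon_n\to0$ in $(0,1)$. Let $\widehat f_n$ be $\widehat f_{\varepsilon_n}$, computed with $\lambda=\Lambda_n$ and truncated to $[-\alpha_n,\alpha_n]$. If $\Lambda_n$ has fewer than $D$ support points, put $\widehat f_n=0$.

**Proposition 2.** *Under condition (a) or (b) of Theorem 1, both $\mathcal R_n(\Sigma_{\delta_n,\alpha_n},\mu)$ and the maximal risk of $\widehat f_n$ over $\Sigma_{\delta_n,\alpha_n}$ are equivalent to $G(\mathcal F_{\delta_n},\lambda_n)$.*

## 5. Discussion

**5.1. About Theorem 1.** Approximating a single decision problem by finite ones goes back to Wald (1950). The content of Theorem 1 is that one size $K$ serves all designs. There are two obstacles. Different coefficients of the local polynomial may be learned at very distant scales, and a cell may carry arbitrarily much information. Lemma 3 handles the first obstacle, and the random rounding in Step 2 handles the second.

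When $\omega(h)=Lh^s$, one can take $\gamma=c\tau$. The construction then makes $N$ and $\log K$ polynomial in $1/\varepsilon$.

**5.2. Borrowed ideas.** The thresholded polynomials in $\mathcal E(\lambda)$ come from Sacks and Ylvisaker (1978), and the duality behind (3.2) is that of Donoho (1994). Centering by an independent pilot is Le Cam's device; see Nussbaum (1996). Cell averages are a standard tool for comparing experiments, as in Brown *et al.* (2002). Their equivalence theorem does not apply here, since $f$ has no regularity away from $0$ and the design is degenerate.

The nonlinear perturbation in Theorem 2(i) follows the idea of Sacks and Strawderman (1982). The variance bound in Theorem 2(ii) is an estimate of a Christoffel function, a quantity used in pointwise estimation by Bertin and Klutchnikoff (2026).

**5.3. More technical remarks.**

- We have no closed form for $C_{s,\beta,p}$, or for $\Gamma_{q,p}$ with $q\ge1$. The estimator needs $\omega$ and $\sigma$, and our $K$ is too large for practical use. Lemma 3 uses dimension one.
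- For $p\ge1$, averaging over the auxiliary variables removes the randomization. For any $p$, the remote digits of $Y_1$ can replace these variables, up to an arbitrarily small error in total variation, uniformly in $f$. The loss is bounded on $\Sigma_{\delta,\alpha}$ after truncation, so $\mathcal R_n$ is unchanged.
- The estimator can be made measurable in the design. Use the first compatible basis in an enumeration of the bases with rational coefficients; one exists because Definition 2 leaves slack. The $u_j$ solve strictly convex programs. The rule $T$ can be chosen piecewise constant in the vectors $(g(X_i))_{i\le n}$, $g\in\mathcal N'$, since expected losses are Lipschitz in these vectors.

## 6. Proofs

### 6.1. Proof of the main results

*Proof of Theorem 1.* Part (i) is Proposition 1 with $\lambda=\Lambda_n$. The data outside $I_\delta$ do not affect the lower bound, since the functions of $\mathcal N$ vanish there. Part (ii) follows from Proposition 2 and from Proposition 1 with $\lambda=\lambda_n$. ∎

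The next two proofs use the following remarks.

**(L)** If $\delta_n=h_n$, then $\|\omega\|_{\lambda_n}$ is bounded, by (1.2) and (A.1). So $\mathcal E(\lambda_n)$ lies between the unit ball of $(\mathcal P,\|\cdot\|_{\lambda_n})$ and a fixed multiple of it. By Lemma 2, imposing $\|f\|_{\lambda_n}\le M$ changes $G(\mathcal F_{h_n},\lambda_n)$ by a factor that tends to $1$ as $M\to\infty$, uniformly in $n$. The same holds in (2.2). It also holds in (2.3), by the centering argument of Lemma 2 with the least squares estimator of $Q$ as pilot.

**(P)** When $\lambda$ has a density $m$, the observation is equivalent to standard white noise with drift $f\sqrt m$. A problem is then a set of pairs (target, drift) in $\mathbb R\times L^2(dy)$. Suppose that a first problem has targets bounded by $M$, and that each of its points is within $t\le1$ of a point of a second problem. Then the minimax expected loss of the first exceeds that of the second by at most $C_{M,p}t^{\min(p,1)}$. This follows by truncating the estimator at $M+1$ and using the total variation bound.

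*Proof of Theorem 2(i).* Write $f(h_ny)=\omega(h_n)g(y)$. The class becomes $\mathcal F_1(\omega_n)$, with $\omega_n(y)=\omega(h_ny)/\omega(h_n)$. The measure has density
$$m_n(y)=n\sigma^{-2}\omega(h_n)^2h_n\nu(h_n|y|),\qquad|y|\le1 .$$
By (A.2), $m_n\to m$ pointwise. The masses converge, so $m_n\to m$ in $L^1$. The Gram matrices on $\mathcal P$ thus have a nonsingular limit, and (L) gives $a(\lambda_n)\asymp b(\lambda_n)\asymp\omega(h_n)$. Condition (b) holds. By Proposition 2, it remains to prove
$$G(\mathcal F_1(\omega_n),m_n\,dy)\to C_{s,\beta,p}. \tag{6.1}$$

By (L), it suffices to consider functions bounded by a fixed $M$. Let $g$ be such a function in either $\mathcal F_1(\omega_n)$ or the limit class, and write $g=P+r$ as in Lemma 1(a). For small $t$, put
$$\chi_t(y)=\min\{1,(1+t\log(|y|/t))_+\}.$$
By Lemma 1(b), $P+\chi_tr$ belongs to $1+Ct$ times the same class. It is a polynomial on $|y|\le te^{-1/t}$, and $\omega_n(y)/y^s\to1$ uniformly on $[te^{-1/t},1]$. Hence, for large $n$, the function $(P+\chi_tr)/(1+2Ct)$ belongs to the other class. It is uniformly within $C'(Mt+t^{s_1})$ of $g$.

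Since $\sqrt{m_n}\to\sqrt m$ in $L^2$, we can apply (P) in both directions, which proves (6.1). The limit is positive and finite by Lemma 2.

Now let $p=2$. By the Cauchy–Schwarz inequality, a linear estimator has conditional mean squared error at least $f(0)^2/(1+\|f\|_{\Lambda_n}^2)$ at any $f$ supported in $I_{h_n}$. Jensen's inequality and the approximation above give
$$\liminf\frac{(\mathcal R_n^{\rm lin})^2}{\omega(h_n)^2}\ge L^2:=\sup_g\frac{g(0)^2}{1+\|g\|^2}.$$
Here $g$ ranges over the limit class, and norms are in $L^2(m\,dy)$. We must show that $C_{s,\beta,2}<L$, and may assume $L<\infty$.

Let $[g]$ be the seminorm whose unit ball is the limit class. By homogeneity, $g(0)^2\le L^2(\|g\|^2+[g]^2)$. The Hahn–Banach theorem gives $u$ such that $Z(u)$ is unbiased on $\mathcal P$ and its maximal bias $\Delta$ satisfies $\|u\|^2+\Delta^2\le L^2$. Taking $g=|y|^s\operatorname{sgn}u$ shows that $\Delta>0$.

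Suppose first that $u\in\mathcal P$. Then $u$ is the least squares weight. The least squares weight $u'$ on $I_{1/2}$ has maximal bias $2^{-s}\Delta$ or less, by scaling, and $u'-u$ is orthogonal to $u$. Replacing $u$ by $u+t(u'-u)$ lowers the bias to first order in $t$ and raises the variance only to second order. So $C_{s,\beta,2}<L$.

Otherwise, choose a unit vector $v\perp\mathcal P$ with $\langle u,v\rangle>0$. Put
$$z=(\Delta+1)/\langle u,v\rangle,\qquad S=\sinh(zZ(v)).$$
Every $g$ in the class is uniformly within $1$ of a polynomial. Hence $\langle v,g\rangle$ and $\mathbb E_gS^2$ are bounded over the class. Gaussian integration by parts gives
$$\mathbb E_g[(Z(u)-g(0))S]\ge(z\langle u,v\rangle-\Delta)\,\mathbb E_g\cosh(zZ(v))\ge1 .$$
Thus $Z(u)-tS$ has maximal mean squared error at most $L^2-2t+O(t^2)$. This is below $L^2$ for small $t>0$. ∎

*Proof of Theorem 2(ii).* Write $F(h)=\mu(I_h)$. Fix a small $t>0$ and put $h=th_n$. For $z>0$, let $A_z=\{x\in I_h:tz<|x|<2z\}$. Slow variation gives $nF(h)\sim\sigma^2\omega(h_n)^{-2}$ and
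$$\sup_z\mu(A_z)\le\sup_{0<u\le h}\big(F(u)-F(tu/2)\big)=o(F(h)).$$
Let $N_h$ be the number of design points in $I_h$. Apply Chernoff's inequality to $N_h$, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on $N_h$. Outside an event of probability $O(\exp(-c'\omega(h_n)^{-2}))$, with $c'=c'(t,\sigma)>0$, we have
$$N_h\ge(1-t)\sigma^2\omega(h_n)^{-2},$$
and every $A_z$ contains at most $tN_h$ points.

A polynomial $P\in\mathcal P$ with $P(0)=1$ is a product of at most $k$ factors $1-x/z_j$, with $z_j\in\mathbb C$. On $I_h\setminus A_{|z_j|}$, the $j$th factor has modulus at least $1-t$. Therefore
$$\sum_{X_i\in I_h}P(X_i)^2\ge(1-Ct)N_hP(0)^2\qquad\text{for all }P\in\mathcal P .$$
So there are weights $w_i$, supported on these points, with $\sum w_iP(X_i)=P(0)$ on $\mathcal P$ and $\sum w_i^2\le((1-Ct)N_h)^{-1}$. In particular $\sum|w_i|\le2$.

The estimator $\sum w_iY_i$ has conditional variance at most $(1+Ct)\omega(h_n)^2$. Its bias is at most $3\omega(th_n)\le Ct^{s_1}\omega(h_n)$. Truncate it at $\alpha_n$, and use $0$ on the exceptional event. That event contributes $o(\omega(h_n)^p)$ to the expected loss. Letting $t\to0$ gives the upper bound.

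For the lower bound, take $f=\theta\,\omega(h_n)\mathbf 1_{I_{M'h_n}}$ with $\theta$ uniform on $[-M,M]$. If $M'$ is large in terms of $M$, then (A.1) shows that $f\in\Sigma_{\delta_n,\alpha_n}$ for large $n$. Given the design, this is a Gaussian location problem for $\theta$. Its precision tends to $1$ in probability, since $F(M'h_n)\sim F(h_n)$. As $M\to\infty$, the limiting Bayes risk tends to $\min_x\mathbb E|\zeta-x|^p=\mathbb E|\zeta|^p$. ∎

*Proof of Theorem 3.* Put $T_n=h_n/(2\rho(h_n))\to\infty$, and use the variable
$$y=T_n(1-x^2/h_n^2)\in[0,T_n].$$
Let $m_n$ be the density of the image of $\omega(h_n)^2\lambda_n$. For fixed $y$ we have $|x|=h_n-(y+o(1))\rho(h_n)$, so (A.3) gives $m_n(y)\to e^{-y}$. Also $y\le(h_n-|x|)/\rho(h_n)$, so each moment of $m_n$ is bounded, again by (A.3). Consequently
$$\int_0^\infty(1+y)^{2q}\big(\sqrt{m_n(y)}-e^{-y/2}\big)^2dy\to0. \tag{6.2}$$

Every $P\in\mathcal P$ can be written $\omega(h_n)\{Q_0(y)+(x/h_n)Q_1(y)\}$, with $Q_0,Q_1$ of degree at most $q$. The two terms are orthogonal. If $\|P\|_{\lambda_n}$ is bounded, so are the coefficients of $Q_0$ and $Q_1$. By (L), $b(\lambda_n)=O(r_n)$. The polynomial $\omega(h_n)y^q$ has bounded norm and takes the value $r_n$ at $x=0$. Thus $a(\lambda_n)\asymp b(\lambda_n)\asymp r_n$, and Proposition 2 applies. By Lemma 2, $G(\mathcal F_{h_n},\lambda_n)\asymp r_n$.

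The even part of $f$ lies in $\mathcal F_{h_n}$ and has the same value at $0$. Since $\lambda_n$ is symmetric, we may restrict to even functions. Such a function has an even best approximation on $I_{h_n}$, so
$$f=\omega(h_n)(Q(y)+u(y)),\qquad|u|\le1,\qquad f(0)/r_n=T_n^{-q}(Q(T_n)+u(T_n)).$$
If $\|f\|_{\lambda_n}\le M$, the coefficients of $Q$ are bounded. By (6.2), the pair (target, drift) is then uniformly within $o(1)$ of a point of (2.3). Now (L) and (P) give $\limsup G(\mathcal F_{h_n},\lambda_n)/r_n\le\Gamma_{q,p}$.

Conversely, take $(\theta,Q,u)$ in (2.3) with bounded coefficients. Put $u_0=\theta-Q$ if $q=0$, and $u_0=0$ otherwise. Define on $I_{h_n}$
$$f(x)=\omega(h_n)(Q(y)+u_0)+(u(y)-u_0)\min_{|x|\le z\le h_n}\omega(z).$$
On $I_h$, $h\le h_n$, the last term takes values in $[(-1-u_0)\omega(h),(1-u_0)\omega(h)]$. This interval has length $2\omega(h)$, so $f\in\mathcal F_{h_n}$. We have $f(0)/r_n=\theta+o(1)$. The minimum is at most $\omega(h_n)$, and is equivalent to it for fixed $y$. By (6.2) the drifts converge uniformly. So (P) and (L) give the matching lower bound.

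Finally, let $q=0$ and $p\ge1$. The estimator $\overline Z=\int e^{-y/2}dZ(y)$ has variance $1$ and bias at most $2$. Its expected loss is at most $\mathbb E|2+\zeta|^p$.

For the reverse bound, let $Q+u$ be a constant $z$, uniform on $[-M,M]$. Let $\theta=z\pm2$ with an independent fair sign; this corresponds to $Q=z\pm1$. As $M\to\infty$, the posterior law of $\theta-\overline Z$ tends to that of $\zeta\pm2$. This law is symmetric and the loss is convex, so the Bayes risk tends to $\mathbb E|2+\zeta|^p$. ∎

### 6.2. Proof of the risk bounds

*Proof of Proposition 1.* The bound on $\#\mathcal N$ follows from Lemma 3. The point $0$ lies in $U$ and in no cell, which gives the first part of (4.1). All cells lie in $|x|\le e^{1/\tau}h^*$, and $\omega(h_*)\le\max_{I_\delta}|\phi|$. With (A.1), this gives the second part. Only the last inequality of (4.2) remains to be proved.

Let $\mathcal K=R\mathcal Q_\phi+\mathcal F_\delta^0$, with $\mathcal F^0_\delta$ as in Lemma 1. Suppose that $Z^\circ$ has drift $f=P+r\in\mathcal K$, where $P=\theta\cdot\phi$. We show that $\widetilde Z$ is close in law to a mixture of observations with drifts in $\mathcal N'$.

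*The drifts.* A bar denotes the $\lambda$-average on a cell, or the value at $x_J$ if $\lambda(J)=0$. Off the cells, put $\bar r=r$. Define $v$ by
$$v_J\omega_J=\chi_J\bar r_J\quad(J\subset U),\qquad v_J\omega_J=\chi_J\bar f_J\quad(J\subset U^c).$$
Then $|v_J|\le C$ on $U$, and $|v_J|\le CR/\eta$ off $U$. We claim that
$$|f_{\theta,v}-P-\chi\bar r|\le C\tau\omega\qquad\text{on }I_\delta. \tag{6.3}$$
On each cell, $|(\chi_J-\chi)\bar r|\le C\tau\omega$. This proves (6.3) on $U$.

On a cell $J\subset U^c$, (3.1) shows that $P$ and $\bar P_J$ are within $\tau\omega_J$ of $P(x_J)$. Also $(1-\chi_J)|P(x_J)|\le\tau\omega_J$. Indeed, either $x_J\in A$ and $\chi_J=1$, or $|x_J|>h^*$ and Lemma 3 applies. At the remaining points, $\chi=0$ and $|x|>h^*$, so the left side of (6.3) equals $|P|\le\tau\omega$. This proves the claim.

By (6.3) and the three parts of Lemma 1, $f_{\theta,v}\in(1+C\tau)\mathcal F_\delta$. Obtain $(\theta',v')$ by rounding $(\theta,v)$ to $\kappa\mathbb Z$, after adding $d_J$ to $v_J$ on the heavy cells. This changes $f_{\theta,v}$ by the polynomial $(\theta'-\theta)\cdot\phi$ plus a function bounded by $(\kappa/\eta+C\tau)\omega$. Since $\kappa\le\tau\eta$, the random function $g=f_{\theta',v'}$ belongs to $\mathcal N'$ when $C_2$ is large enough. Moreover
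$$|g(0)-f(0)|\le\kappa|\phi(0)|. \tag{6.4}$$

*The laws.* We compare $\widetilde Z$ with an observation having the random drift $g$. Under both laws the regions are independent, so it suffices to add their total variation distances.

On $U$ we have $D\omega\le|\phi|/2$, and hence $|\phi|\le2\sum_j(|\phi_j|-\omega)_+$. Compatibility gives
$$\||\phi|\mathbf 1_U\|_\lambda\le4D,\qquad\|\omega\mathbf 1_U\|_\lambda\le4D\eta .$$
The drift of $\widetilde Z$ on $U$ is $P$ plus a projection of $r\mathbf 1_U$. Its distance to $g\mathbf 1_U$ is therefore at most $C\eta$.

On a light cell, the drifts are $v_J\omega_J$ and $v_J'\omega_J$. Their distance is at most $\kappa H$.

On a heavy cell, $\mathbb E|\widehat v_J-v_J|\le1/H$. The laws of $\widehat v_J+d_J$ and $v_J+d_J$ are then within $1/(2\tau H)$ in total variation. Rounding and generating the observation cannot increase this distance.

Elsewhere the two laws agree. The total distance is at most
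$$C\eta+N\kappa H+N/(2\tau H)\le C'\eta .$$

*The risk.* All the errors involved are at most $4R|\phi(0)|$. By (6.4) and the choice of $\eta$,
$$\sup_{f\in\mathcal K}\mathbb E|T(\widetilde Z)-f(0)|^p\le G(\mathcal N',\lambda)^p+\big(\tau+CR^p\eta^{\min(p,1)}\big)|\phi(0)|^p\le G(\mathcal N',\lambda)^p+C\tau|\phi(0)|^p.$$
Also $G(\mathcal N',\lambda)\le(1+C_2\tau)G(\mathcal N,\lambda)$. Lemma 2 now yields
$$\sup_{f\in\mathcal F_\delta}\mathbb E_f|\widehat f_\varepsilon-f(0)|^p\le G(\mathcal N,\lambda)^p+C\tau\,G(\mathcal F_\delta,\lambda)^p<\infty .$$
The left side is at least $G(\mathcal F_\delta,\lambda)^p$. Taking $\tau=c\varepsilon$ with $c$ small gives (4.2). ∎

*Proof of Proposition 2.* Write $a_n=a(\lambda_n)$, $b_n=b(\lambda_n)$ and $G_n=G(\mathcal F_{\delta_n},\lambda_n)$. By Lemma 2, $G_n\asymp a_n$.

We have $b_n\to0$ under (a) as well. Indeed, the compact sets $\mathcal E(\lambda_n)$ decrease. A polynomial in their intersection satisfies $|P|\le\omega$ at nonzero points tending to $0$. Since $\omega(h)=o(h^k)$, it is zero.

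Fix $\varepsilon$, and build $\mathcal N$ from an Auerbach basis $\phi$ for $\lambda_n$. For every bounded $g$ with $\|g\|_{\lambda_n}>0$,
$$\mathbb E\big(\|g\|_{\Lambda_n}-\|g\|_{\lambda_n}\big)^2\le\frac{\operatorname{Var}\|g\|_{\Lambda_n}^2}{\|g\|_{\lambda_n}^2}\le\frac{\|g\|_\infty^2}{\sigma^2}. \tag{6.5}$$
If $\|g\|_{\lambda_n}=0$, the left side vanishes. Apply (6.5) to $(|\phi_j|-\omega)_+$, and Lemma 5 with $t=1$. This shows that $\Lambda_n$ is compatible with $\phi$ with probability tending to $1$.

Next apply (6.5) to the differences of elements of $\mathcal N$. By (4.1) and Lemma 4,
$$\sup_\pi|B(\pi,\Lambda_n)-B(\pi,\lambda_n)|=o_{\mathbb P}(a_n^p). \tag{6.6}$$
For large $n$, (4.1) gives $\mathcal N\subset\Sigma_{\delta_n,\alpha_n}$. Take $\pi$ maximizing $B(\pi,\lambda_n)$. This prior does not depend on the sample, so
$$\mathcal R_n^p\ge\mathbb E\,B(\pi,\Lambda_n)\ge(1+\varepsilon)^{-p}G_n^p-o(a_n^p).$$
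Since $\varepsilon$ is arbitrary, $\liminf\mathcal R_n/G_n\ge1$.

For the upper bound, apply (4.2) to both $\lambda_n$ and $\Lambda_n$, with the same set $\mathcal N$. Together with (6.6), and since $\varepsilon$ is arbitrary, this gives $G(\mathcal F_{\delta_n},\Lambda_n)/G_n\to1$ in probability. The conditional maximal risk of $\widehat f_n$ is at most
$$S_n=\min\{2\alpha_n,\ (1+\varepsilon_n)G(\mathcal F_{\delta_n},\Lambda_n)\},$$
where we set $S_n=2\alpha_n$ if $\Lambda_n$ has fewer than $D$ support points. It remains to show that $(S_n/a_n)^p$ is uniformly integrable.

By convexity, $\mathcal E(\lambda_n/t)\subset\sqrt t\,\mathcal E(\lambda_n)$ for $t\ge1$. Lemmas 2 and 5 therefore give
$$\mathbb P\{S_n>C\sqrt t\,a_n\}\le C\exp\big(-ct\sigma^2/b(\lambda_n/t)^2\big).$$
Under (b), take $t=1$ and note that $(\alpha_n/a_n)^pe^{-c\sigma^2/b_n^2}\to0$.

Under (a), we have $b(\lambda_n/t)\le b(\lambda_1)$ for $1\le t\le n$. In this range the tail is at most $Ce^{-c't}$, with $c'>0$ independent of $n$. The remaining contribution is $O((\alpha_n/a_n)^pe^{-c'n})$. It tends to $0$ because $a_n\ge\sigma/\sqrt n$. ∎

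### 6.3. Lemmas

**Lemma 1.** *There is $C_0$ such that the following holds for all $\delta$, with $\mathcal F^0_\delta=\{r\in\mathcal F_\delta:|r|\le C_0\omega\text{ on }I_\delta\}$.*

(a) *$\mathcal F_\delta=\mathcal P+\mathcal F_\delta^0$. If $|g|\le\omega$ on $I_\delta$, then $g\in C\mathcal F_\delta$.*

(b) *Let $r\in\mathcal F^0_\delta$, and let $\chi$ be a $t$-Lipschitz function of $\log|x|$ with values in $[0,1]$. Then $\chi r\in(1+Ct)\mathcal F_\delta$.*

(c) *For $\tau\in(0,1)$ there is $\gamma=\gamma(\tau,\omega)\in(0,1/2)$ with the following property. If $r\in\mathcal F^0_\delta$, and a Borel function $\bar r$ lies at each $x$ between the infimum and supremum of $r$ on $\{x'\in I_\delta:|x'-x|\le\gamma|x|\}$, then $\bar r\in(1+\tau)\mathcal F_\delta^0$. Also, $\omega$ varies by a factor of at most $1+\tau$ on these sets.*

*Proof.* (a) Let $P_h$ be a best approximation of $f$ on $I_h$. If $h/2\le h'\le h$, then $|P_h-P_{h'}|\le C\omega(h)$ on $I_{h'}$. Their coefficients of degree $j$ thus differ by at most $C\omega(h)h^{-j}$. By (A.1), these bounds sum geometrically over dyadic scales. So $P_h$ converges to some $P$ as $h\to0$, and $|P_h-P|\le C\omega(h)$ on $I_h$. Hence $|f-P|\le C_0\omega$. The second assertion follows from (A.1).

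(b) On $I_h$,
$$|(\chi(x)-\chi(h))r(x)|\le Ct\log(h/|x|)(|x|/h)^{s_1}\omega(h)\le C't\,\omega(h),$$
and $\chi(h)r\in\mathcal F_\delta$.

(c) Let $h'=\min\{(1+\gamma)h,\delta\}$, and let $Q$ be a best approximation of $r$ on $I_{h'}$. On this interval, $|Q|\le C\omega(h')$, and so $|Q'|\le C\omega(h')/h'$. It follows that $|\bar r-Q|\le(1+C\gamma)\omega(h')$ on $I_h$. All the assertions now follow for small $\gamma$, since $\omega(h')/\omega(h)\to1$ uniformly as $h'/h\to1$. ∎

**Lemma 2.** *Let $\lambda$ be compatible with $\phi$. Then the $u_j$ in (3.2) exist, $\|u_j\|_\lambda\le8$, and*
$$c|\phi(0)|\le G(\mathcal F_\delta,\lambda)\le C|\phi(0)|.$$
*Let $S$ be a rule with $|S|\le2R|\phi(0)|$ and maximal risk $\mathsf r$ on $\mathcal K=R\mathcal Q_\phi+\mathcal F^0_\delta$. Then, for all $f\in\mathcal F_\delta$,*
$$\mathbb E_f\big|\widehat P(0)+\sqrt{1+\tau^2}\,S(Z^\circ)-f(0)\big|^p\le(1+\tau^2)^{p/2}\mathsf r^p+C\tau|\phi(0)|^p .$$
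*In particular, $G(\mathcal F_\delta,\lambda)\asymp a(\lambda)$ and $G(\mathcal K,\lambda)^p\ge(1-C\tau)G(\mathcal F_\delta,\lambda)^p$.*

*Proof.* Let $P=\theta\cdot\phi$ and $|r|\le t\omega$. If $z>\|P+r\|_\lambda+t$, then $(|P|/z-\omega)_+\le|P+r|/z$, so $P/z\in\mathcal E(\lambda)$. Therefore
$$|\theta_j|\le8(\|P+r\|_\lambda+t).$$
Extend the functional $(P+r,r)\mapsto\theta_j$ by the Hahn–Banach theorem. We obtain $u$ with $\|u\|_\lambda\le8$ and $|\theta_j-\langle u,P+r\rangle_\lambda|\le8t$. Taking $r=0$, and then $P=0$, gives (3.2).

The estimator $\sum_jZ(u_j)\phi_j(0)$ has bias and standard deviation at most $C|\phi(0)|$. For the lower bound, put $g=\operatorname{sgn}(\phi_j)(|\phi_j|-\omega)_+$. Then $g\in C\mathcal F_\delta$, $\|g\|_\lambda\le2$ and $g(0)=\phi_j(0)$. The two hypotheses $0$ and $g/C$ give $G(\mathcal F_\delta,\lambda)\ge c|\phi_j(0)|$ for every $j$.

Now write $f=\theta\cdot\phi+r$ with $r\in\mathcal F^0_\delta$, and $\widehat P=\widehat\theta\cdot\phi$. Put $e=|\widehat\theta-\theta|_\infty$, so that $\mathbb E e^{p+1}\le C\tau^{-p-1}$. If $e\le R$, the drift of $Z^\circ$ lies in $\mathcal K$, which gives the first term of the bound. If $e>R$, the error is at most $4e|\phi(0)|$. Finally,
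$$\mathbb E[e^p\mathbf 1_{e>R}]\le C\tau^{-p-1}/R=C\tau .\qquad∎$$

**Lemma 3.** *For a suitable $C_1\ge1$, we have $R|\phi|\le\tau\omega$ on $I_\delta\setminus I_{h^*}$. A partition satisfying (3.1) exists with at most $N(\tau,\omega,p)$ cells.*

*Proof.* Let $M(h)=\max_{I_h}|\phi|$. Since the degrees are at most $k$, we have $M(h)\le C(h/u)^kM(u)$ for $u\le h$. Also $M(h_*)\ge\omega(h_*)$, with equality if $h_*<\delta$. By (A.1),
$$\frac{M(h)}{\omega(h)}\ge c\Big(\frac{h_*}h\Big)^{s_1-k}\quad(h\le h_*),\qquad\frac{M(h)}{\omega(h)}\le C\Big(\frac{h_*}h\Big)^{s_1-k}\quad(h_*<h\le\delta). \tag{6.7}$$
The second inequality gives the first assertion.

The polynomial $\sum_j\phi_j^2$ has at most $2k$ complex roots $z$, and none is zero. Suppose that $|x|\notin[|z|/2,2|z|]$ for each root. Then $|y-z|\le3|x-z|$ whenever $|y|\le|x|$, and therefore $M(|x|)\le C|\phi(x)|$. If in addition $x\in A$, the first inequality in (6.7) forces
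$$c\,\eta^{1/(s_1-k)}h_*\le|x|\le h^* .$$
So $\{\log|x|:x\in A\}$ is covered by $2k+1$ intervals of total length at most $C\log(R/(\tau\eta))$. Enlarging each of them by $1/\tau$ on both sides covers $\{\log|x|:\chi(x)>0\}$.

Cut these intervals into pieces of length at most $\log(1+\gamma)$. Separate the two signs of $x$, and separate $U$ from $U^c$. On $U^c$ we have $|\phi|<\omega/\eta$. Splitting each piece there according to the value of $\phi$, into at most $(CR/(\tau\eta))^D$ parts, gives (3.1). ∎

**Lemma 4.** *Consider priors on at most $K$ functions with $|g(0)|\le1$. Then $B(\pi,\lambda)-B(\pi,\lambda')\to0$ as*
$$\max_{g,g'}\big|\|g-g'\|_\lambda-\|g-g'\|_{\lambda'}\big|\to0,$$
*uniformly in the functions, the prior and the measures.*

*Proof.* Take any sequence along which the maximum tends to $0$. Pass to a subsequence on which the weights and targets converge, and all distances converge in $[0,\infty]$. The limits are the same for both measures.

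Having finite limiting distance is an equivalence relation, which divides the hypotheses into groups. The maximum likelihood rule identifies the true group with probability tending to $1$. Up to $o(1)$, each Bayes risk is therefore the weighted sum of the Bayes risks within the groups.

In each group, subtract one of its drifts from the others. The Gram matrices of these differences converge to the same limit for $\lambda$ and $\lambda'$. So do the Bayes risks, which are continuous functions of the Gram matrix, the weights and the targets. ∎

**Lemma 5.** *If $\lambda_n$ has at least $D$ support points and $t\ge1$, then*
$$\mathbb P\{\mathcal E(\Lambda_n)\not\subset8\mathcal E(\lambda_n/t)\}\le C\exp\big(-ct\sigma^2/b(\lambda_n/t)^2\big).$$

*Proof.* Put $\lambda=\lambda_n/t$, and give $\mathcal P$ the norm whose unit ball is $\mathcal E(\lambda)$. Let $\psi$ be an Auerbach basis for $\lambda$, and let $w=\sum_j(|\psi_j|-\omega)_+$. Then $\|w\|_\lambda\le D$.

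Take a $1/(2D)$-net $(P_i)$ of the unit sphere, with at most $C$ points. Set
$$g_i=\big(|P_i|-\omega-w/(2D)\big)_+ .$$
Since $\|(|P_i|-\omega)_+\|_\lambda=1$, we have $\|g_i\|_\lambda\ge1/2$.

For every $P$ on the sphere there is $i$ with
$$|P-P_i|\le|\psi|/(2D)\le\omega/2+w/(2D),$$
and then $(|8P|-\omega)_+\ge8g_i$. If $\|g_i\|_{\Lambda_n}>1/8$ for all $i$, no such $8P$ belongs to $\mathcal E(\Lambda_n)$. By convexity, $\mathcal E(\Lambda_n)\subset8\mathcal E(\lambda)$.

Each $\|g_i\|^2_{\Lambda_n}$ has mean at least $t/4$ and is a sum of independent variables in $[0,b(\lambda)^2/\sigma^2]$. Chernoff's inequality and a union bound complete the proof. ∎

### 6.4. Computations of the examples

In the first example, $\mu(I_h)=2(\gamma-1)^{-1}(\log(1/h))^{1-\gamma}$ for small $h$. Taking logarithms in (1.2) gives $\log(1/h_n)\sim(\log n)/(2s)$. It remains to substitute this in $\omega(h_n)\sim\sigma/\sqrt{n\mu(I_{h_n})}$.

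In the second example, $\rho(h)=h^{\gamma+1}/\gamma$. By (A.3) and (1.2), $h_n^{-\gamma}\sim\log n$. Hence $h_n/(2\rho(h_n))\sim(\gamma/2)\log n$, and Theorem 3 gives the formula.

## Appendix A. Some Facts on Regular and Γ-Variation

See Bingham *et al.* (1989) for the following results.

**A.1. Regular variation.** A positive function $\nu$ is regularly varying at $0$ with index $\beta$ if $\nu(yh)/\nu(h)\to y^\beta$ as $h\to0^+$, for each $y>0$. The convergence is locally uniform in $y$. Slow variation is the case $\beta=0$.

Potter's bounds and the continuity of $\omega$ give
$$c\,(h/u)^{s_1}\le\omega(h)/\omega(u)\le C(h/u)^{s+1},\qquad0<u\le h\le1. \tag{A.1}$$
Moreover, $\omega(h)/\omega(u)\to1$ uniformly as $h/u\to1$.

For $\beta>-1$, Karamata's theorem states that
$$\int_0^h\nu(x)\,dx\sim\frac{h\nu(h)}{\beta+1}. \tag{A.2}$$
For $\beta=-1$, this integral is slowly varying whenever it is finite.

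**A.2. Γ-variation.** A positive, continuous, non-decreasing function $\nu$ is Γ-varying with auxiliary function $\rho$ if $\nu(h+y\rho(h))/\nu(h)\to e^y$ as $h\to0^+$, for each real $y$. The convergence is locally uniform, and $\rho(h)=o(h)$.

The primitive $\int_0^h\nu$ is Γ-varying with the same auxiliary function, and is equivalent to $\rho(h)\nu(h)$. Iterating this fact gives
$$\int_0^h(h-x)^j\nu(x)\,dx\sim j!\,\rho(h)^{j+1}\nu(h),\qquad j=0,1,\dots \tag{A.3}$$
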